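\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\convD}{\overset{d}{\longrightarrow}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\allowdisplaybreaks

\begin{document}

\title{\textbf{\Large The Price of Unbiasedness for Multinomial $U$-Statistic Tests:\\ A Rank Threshold and Sharp Minimax Power}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider multinomial goodness-of-fit tests based on the $U$-statistic of $\|A^{1/2}(\pi-\pi_0)\|_2^2$. The mean of this statistic is smallest under the null, but the power of the test can still fall below its level. We ask how much power it costs to exclude this at every alternative and every sample size $n$. In the Gaussian regime, we characterize the weight matrices $A$ for which the test can be made exactly unbiased at every level by an asymptotically negligible change. Such a change is impossible when the effective rank of $A$ is much larger than $n^2$. In that case we find the exact price: although the estimated quantity is nonnegative, the best unbiased test has the power of the \emph{two-sided} $z$-test. As an application, we obtain the sharp minimax power of unbiased tests for a table of $r$ binary variables on both sides of the threshold $r\asymp n^2$.
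\end{abstract}

\section{Introduction}
Let $X_1,\ldots,X_n$ be independent draws from an unknown $\pi\in\Omega$, where $\Omega$ is the set of probability vectors on $[d]=\{1,\ldots,d\}$. For a given $\pi_0\in\Omega$ with positive entries, we test
\begin{align*}
H_0:\pi=\pi_0\quad\text{versus}\quad H_1:\pi\neq\pi_0.
\end{align*}
A possibly randomized test $\phi:[d]^n\to[0,1]$ is \emph{exactly unbiased} at level $\alpha\in(0,1)$ if
\begin{align}\label{Eq: unbiased}
\mE_0[\phi]=\alpha\quad\text{and}\quad \mE_\pi[\phi]\geq\alpha\quad\text{for all }\pi\in\Omega.
\end{align}
Pearson's test can violate (\ref{Eq: unbiased}) badly in high dimensions, because the mean of its statistic can decrease under the alternative. For this reason \citet{kim} studies
\begin{align*}
U_A=\binom n2^{-1}\sum_{1\le i<j\le n}(e_{X_i}-\pi_0)^\top A(e_{X_j}-\pi_0),
\end{align*}
where $e_1,\ldots,e_d$ are the coordinate vectors and $A$ is a weight matrix. Its mean is $\|A^{1/2}(\pi-\pi_0)\|_2^2\geq 0$, and it is asymptotically normal under moment conditions. Remark 2.1 of that paper points out that the resulting test can nevertheless be biased.

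It is natural to ask whether the remaining bias can be removed without losing power and, if not, what its removal costs. The answer is expressed through the one-sided and two-sided Gaussian power functions
\begin{align*}
\beta_1(\theta)=\Phi(\theta-z_\alpha),\qquad \beta_2(\theta)=\Phi(\theta-z_{\alpha/2})+\Phi(-\theta-z_{\alpha/2}).
\end{align*}
Here $\Phi$ is the standard normal distribution function, $\varphi$ is its density, and $z_\alpha=\Phi^{-1}(1-\alpha)$.

\vskip .8em
\noindent\textbf{Main results.} We prove the following in the Gaussian regime.
\begin{enumerate}
\item \emph{One-Sided Approximation (Section~\ref{Sec: one})}: The $U_A$ test is asymptotically equivalent to an exactly unbiased test at every level if and only if its standardized kernel is close to a positive semidefinite kernel with vanishing diagonal.
\item \emph{The Exact Price (Sections~\ref{Sec: two} and \ref{Sec: envelope})}: The two-sided $U_A$ test is always equivalent to an exactly unbiased test. When the effective rank is much larger than $n^2$, its power $\beta_2$ is the best that an unbiased test can achieve against the alternatives for which $U_A$ is optimal.
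\item \emph{Minimax Optimality (Section~\ref{Sec: minimax})}: For a table of $r$ binary variables, the minimax power of exactly unbiased tests tends to $\beta_1$ if $r/n^2\to0$ and to $\beta_2$ if $r/n^2\to\infty$. Without the constraint it tends to $\beta_1$ in both cases.
\end{enumerate}

\vskip .8em
\noindent\textbf{Related work.} \citet{cohen} prove that Pearson's test is exactly unbiased for equiprobable cells. \citet{haberman} shows how this fails for unequal cells, also for the statistic of \citet{zelterman}, which is equivalent to a member of the family $U_A$. The idea of building an unbiased test from a nonnegative estimable functional goes back to \citet{lehmann51}, and \citet{mccormack} characterizes by polynomials the multinomial hypotheses that admit a nontrivial unbiased test. These works do not determine the power lost in high dimensions. Conversely, the sharp constants known for uniformity testing \citep{gupta,kipnis} are derived without an unbiasedness constraint.

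The closest predecessor of our upper bound on power is the work of \citet{janssen95,janssen00}, who represents the curvature of a limiting power function by a Hilbert--Schmidt operator and shows that a test has appreciable power in only a few directions. Second-order conditions for local unbiasedness are classical; see \citet{jureckova}. We use the fact that, for an unbiased test and finite $n$, the curvature also has bounded \emph{trace}. In our two-sided construction we limit the influence of rows with atypical sums, an idea used for node-private estimation of edge densities by \citet{sealfon}. To our knowledge, the threshold $n^2$ and the two-sided power envelope are new.

\vskip .8em
\noindent\textbf{Outline.} Section~\ref{Sec: setup} gives a finite-sample inequality for unbiased tests. Section~\ref{Sec: asymptotics} treats general weight matrices, and Section~\ref{Sec: minimax} treats binary tables. Section~\ref{Sec: summary} states what remains open. The proofs are collected in Appendix~\ref{Sec: proofs}.

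\section{Unbiased Tests and the $U$-statistic}\label{Sec: setup}
We allow $A$ to be any symmetric positive semidefinite matrix with $\tr\{(A\Sigma_0)^2\}>0$, where $\Sigma_0=\mathrm{diag}(\pi_0)-\pi_0\pi_0^\top$. We identify a symmetric kernel $g$ on $[d]$ with a matrix and write
\begin{align*}
g^\pi(x,y)=(e_x-\pi)^\top g\,(e_y-\pi),\qquad \|g\|_{n,\pi}^2=\binom n2\mE_\pi[g(X_1,X_2)^2],\qquad \|g\|_n=\|g\|_{n,\pi_0}.
\end{align*}
The standardized version of $U_A$ is
\begin{align*}
T=\sum_{i<j}h(X_i,X_j),\qquad h=A^{\pi_0}\big/\|A^{\pi_0}\|_n .
\end{align*}
It has null variance one and mean $\theta(\pi)=\binom n2(\pi-\pi_0)^\top h\,(\pi-\pi_0)\geq0$. The \emph{effective rank} of $A$ is
\begin{align*}
r=\tr\{(A\Sigma_0)^2\}\big/\lambda_{\max}(A\Sigma_0)^2 .
\end{align*}

Averaging a test over permutations of the sample changes neither its power function nor its covariance with $T$. The next lemma therefore limits this covariance for every unbiased test.

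\begin{lemma}[Trace inequality]\label{Lemma: trace}
Let $n\geq 2$, and let $\phi$ be symmetric and exactly unbiased at level $\alpha$. Then $\phi_2(x,y)=\mE_0[\phi\mid X_1=x,X_2=y]-\alpha$ is positive semidefinite, $\phi_2\pi_0=0$ and $\max_x\phi_2(x,x)\le1-\alpha$. Consequently,
\begin{align}\label{Eq: trace}
0\le\mE_0[\phi\,T]\le(1-\alpha)\sqrt{\tbinom n2\big/r}.
\end{align}
\end{lemma}

If $T$ is asymptotically normal, its covariance with $I(T>z_\alpha)$ tends to $\varphi(z_\alpha)$, while its covariance with $I(|T|>z_{\alpha/2})$ tends to zero. Only the second test is compatible with (\ref{Eq: trace}) when $r/n^2\to\infty$. The main work below is to construct tests that satisfy (\ref{Eq: unbiased}) on the whole simplex and match this local bound.

\section{High-Dimensional Asymptotics}\label{Sec: asymptotics}
From now on $d$, $\pi_0$ and $A$ depend on $n$. With $g_{ij}=g(X_i,X_j)$, put
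\begin{align*}
\kappa_n(g,\pi)=n^2\mE_\pi[g_{12}^4]+n^3\mE_\pi[g_{12}^2g_{13}^2]+n^4\mE_\pi[g_{12}g_{23}g_{34}g_{41}].
\end{align*}
We use two conditions.
\begin{itemize}\setlength{\itemindent}{.2in}
\item[\textbf{(C.1)}] $\kappa_n(h,\pi_0)\to0$.
\item[\textbf{(C.2)}] There are positive semidefinite kernels $g$ with $\|g-h\|_n\to0$ and $\max_xg(x,x)\to0$.
\end{itemize}
Condition (C.1) is the hypothesis of Theorem 3.2 of \citet{kim}. It implies that $r\to\infty$ and that $T\convD\mathcal N(0,1)$ under the null. Condition (C.2) holds, for example, if $\max_xA_{xx}^2=o(n^2\tr\{(A\Sigma_0)^2\})$.

We call two sequences of tests \emph{equivalent} if $\mE_0|\phi_n-\phi_n'|\to0$. Equivalent tests have the same limiting power against every contiguous alternative or mixture of alternatives.

\subsection{One-Sided Approximation}\label{Sec: one}
We first determine when the usual test can be made unbiased at no cost.

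\begin{theorem}[Characterization]\label{Thm: one}
Assume \emph{(C.1)}. The test $I(T>z_\alpha)$ is equivalent to a sequence of exactly unbiased level $\alpha$ tests for every $\alpha\in(0,1)$ if and only if \emph{(C.2)} holds. Moreover:
\begin{enumerate}
\item[(i)] If the equivalence holds at a single level $\alpha$, then there are positive semidefinite kernels $g$ with $\|g-h\|_n\to0$ and $\max_xg(x,x)\le(1-\alpha)/\varphi(z_\alpha)$.
\item[(ii)] If $\max_xh(x,x)\to0$, the unbiased tests $\phi_n$ can be chosen so that $\mE_\pi[\phi_n]\geq\beta_1(\theta(\pi))-o(1)$ uniformly over $\pi\in\Omega$.
\end{enumerate}
\end{theorem}

\begin{remark}
Under \emph{(C.1)}, truncating $h$ always gives a uniformly small kernel $g$ with $\|g-h\|_n\to0$. The content of \emph{(C.2)} is that this can be done while preserving positive semidefiniteness.
\end{remark}

\subsection{Two-Sided Approximation}\label{Sec: two}
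The two-sided test needs no condition beyond (C.1). To describe its power at individual alternatives $\pi=\pi_n$, which need not be contiguous, we consider two scenarios.
\begin{itemize}\setlength{\itemindent}{.2in}
\item[\textbf{(R.1)}] (Local) $\theta(\pi)$ has a finite limit, $n^3\Var_\pi\{(h\pi)(X_1)\}\to0$, $\|h^\pi\|_{n,\pi}\to1$ and $\kappa_n(h^\pi,\pi)\to0$.
\item[\textbf{(R.2)}] (Distant) $\theta(\pi)\to\infty$ and $\Var_\pi(T)=o(\theta(\pi)^2)$.
\end{itemize}
We call classes $\mathcal P_n\subset\Omega$ \emph{regular} if every subsequence of every sequence $\pi_n\in\mathcal P_n$ has a further subsequence satisfying (R.1) or (R.2).

\begin{theorem}[Unbiased two-sided tests]\label{Thm: two}
Assume \emph{(C.1)} and fix $\alpha\in(0,1)$. There are exactly unbiased level $\alpha$ tests $\phi_n$ equivalent to $I(|T|>z_{\alpha/2})$. Given regular classes $\mathcal P_n$, they can be chosen so that
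\begin{align*}
\sup_{\pi\in\mathcal P_n}\big|\mE_\pi[\phi_n]-\beta_2(\theta(\pi))\big|\to0.
\end{align*}
\end{theorem}

The construction splits the sample at random, takes the inner product of a vector computed on each half, and averages over the splits. Its power function is then exactly $\alpha$ plus a squared norm. The difficulty is to choose the vector so that the result is a valid rejection probability for every sample, including very atypical ones.

\subsection{Power Envelope}\label{Sec: envelope}
Fix $\theta>0$. Consider priors on $\Omega$ whose mixture likelihood ratios $L_n$ satisfy, under the null,
\begin{align}\label{Eq: LAN}
\log L_n=\theta T-\theta^2/2+o_P(1).
\end{align}
Against such priors the $U_A$ test is asymptotically most powerful, with limiting average power $\beta_1(\theta)$. Let $b_n$ be the largest average power of an exactly unbiased level $\alpha$ test. The competing tests need not be functions of $U_A$.

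\begin{theorem}[The price of unbiasedness]\label{Thm: envelope}
Assume \emph{(C.1)} and \emph{(\ref{Eq: LAN})}.
\begin{enumerate}
\item[(i)] If \emph{(C.2)} holds, then $b_n\to\beta_1(\theta)$.
\item[(ii)] If $r/n^2\to\infty$, then $b_n\to\beta_2(\theta)$.
\item[(iii)] If $r/n^2\to c\in(c_\alpha,\infty)$, where $c_\alpha=(1-\alpha)^2/\{2\varphi(z_\alpha)^2\}$, then
\begin{align*}
\limsup_{n\to\infty} b_n\le\Phi(\theta-z_+)+\Phi(z_--\theta)<\beta_1(\theta).
\end{align*}
Here $z_-<z_+$ solve $\Phi(z_+)-\Phi(z_-)=1-\alpha$ and $\varphi(z_+)-\varphi(z_-)=(1-\alpha)/\sqrt{2c}$.
\end{enumerate}
\end{theorem}

\section{Minimax Optimality}\label{Sec: minimax}
Both regimes occur in a standard problem. Let the cells be the points $x\in\{-1,1\}^r$, let $\pi_0$ be uniform, and take $A_{xy}=x^\top y$. Then $U_A$ is the one-sample form of the statistic of \citet{chen}. Its effective rank is $r$, and
\begin{align*}
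h(x,x)=\sqrt{r\big/\tbinom n2},\qquad \theta(\pi)=\sqrt{\tbinom n2\big/r}\;\|\mE_\pi X_1\|_2^2 .
\end{align*}
If a strictly positive definite weight is wanted, one can add a multiple of the identity so small that $T$ changes by $o(1)$ uniformly.

Let $\mathcal P_n(\theta)$ be the set of product distributions with $\theta(\pi)\geq\theta$, and define the minimax power
\begin{align*}
B_n(\theta)=\sup_{\phi:\,\mE_0[\phi]\le\alpha}\ \inf_{\pi\in\mathcal P_n(\theta)}\mE_\pi[\phi].
\end{align*}
Define $B_n^{u}(\theta)$ in the same way, with the supremum restricted to exactly unbiased tests. As in (\ref{Eq: unbiased}), unbiasedness is required against all of $\Omega$.

\begin{theorem}[Sharp minimax power]\label{Thm: minimax}
Fix $\theta>0$ and $\alpha\in(0,1)$, and let $n,r\to\infty$. Then $B_n(\theta)\to\beta_1(\theta)$, whereas
\begin{align*}
B_n^u(\theta)\to\begin{cases}\beta_1(\theta)&\text{if }r/n^2\to0,\\ \beta_2(\theta)&\text{if }r/n^2\to\infty.\end{cases}
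\end{align*}
\end{theorem}

The loss is not caused by the exactness of (\ref{Eq: unbiased}). Above the threshold, there are alternatives that shift the limiting distribution of $T$ to the left.

\begin{theorem}[Bias above the threshold]\label{Thm: bias}
In the same model, suppose that $n\to\infty$ and $r/n^2\to\infty$. Then $\inf_{\pi\in\Omega}\mP_\pi(T>z_\alpha)\to0$. Moreover, any tests with $\mE_0[\phi_n]\to\alpha$ and $\liminf_n\inf_{\pi\in\Omega}\mE_\pi[\phi_n]\geq\alpha$ satisfy
\begin{align*}
\limsup_{n\to\infty}\inf_{\pi\in\mathcal P_n(\theta)}\mE_\pi[\phi_n]\le\beta_2(\theta).
\end{align*}
\end{theorem}

\begin{remark}
The alternatives in the proof are uniform on the rows of a table with balanced columns. They have $\mE_\pi[U_A]=0$, but distinct rows have a negative inner product on average. This is offset in the mean only by the rare event that a row is drawn twice.
\end{remark}

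\begin{remark}
At $\alpha=0.05$ we have $c_\alpha\approx42.4$, and a signal with $\beta_1(\theta)=0.80$ has $\beta_2(\theta)\approx0.70$. Since $\theta(\pi)$ is asymptotically proportional to $n$, restoring the power to $0.80$ takes about $12.7\%$ more observations.
\end{remark}

\section{Summary and Discussion}\label{Sec: summary}
We characterized the weight matrices for which the bias of the $U_A$ test can be removed at no cost in the Gaussian regime. For effective rank much larger than $n^2$, we showed that the cost is exactly the gap between one-sided and two-sided power. Two matters remain open. When $r\asymp n^2$, Theorem~\ref{Thm: envelope}(iii) is only an upper bound, and we do not claim that $c_\alpha$ is the exact transition point. Also, our tests are randomized and use tuning parameters that change slowly with $n$. They identify the attainable power, but we have not designed them for use at moderate sample sizes.

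\begin{thebibliography}{99}\small
\bibitem[Boas(1954)]{boas} Boas, R. P. (1954). \emph{Entire Functions}. Academic Press.
\bibitem[Chen and Qin(2010)]{chen} Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. \emph{Ann. Statist.}, 38:808--835.
\bibitem[Cohen and Sackrowitz(1975)]{cohen} Cohen, A. and Sackrowitz, H. B. (1975). Unbiasedness of the chi-square, likelihood ratio, and other goodness of fit tests for the equal cell case. \emph{Ann. Statist.}, 3:959--964.
\bibitem[de Jong(1987)]{dejong} de Jong, P. (1987). A central limit theorem for generalized quadratic forms. \emph{Probab. Theory Related Fields}, 75:261--277.
\bibitem[Gupta and Price(2022)]{gupta} Gupta, S. and Price, E. (2022). Sharp constants in uniformity testing via the Huber statistic. arXiv:2206.10722.
\bibitem[Haberman(1988)]{haberman} Haberman, S. J. (1988). A warning on the use of chi-squared statistics with frequency tables with small expected cell counts. \emph{J. Amer. Statist. Assoc.}, 83:555--560.
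\bibitem[Ingster and Suslina(2003)]{ingster} Ingster, Yu. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\bibitem[Janssen(1995)]{janssen95} Janssen, A. (1995). Principal component decomposition of non-parametric tests. \emph{Probab. Theory Related Fields}, 101:193--209.
\bibitem[Janssen(2000)]{janssen00} Janssen, A. (2000). Global power functions of goodness of fit tests. \emph{Ann. Statist.}, 28:239--253.
\bibitem[Jure\v{c}kov\'a and Kalina(2012)]{jureckova} Jure\v{c}kov\'a, J. and Kalina, J. (2012). Nonparametric multivariate rank tests and their unbiasedness. \emph{Bernoulli}, 18:229--251.
\bibitem[Kim(2018)]{kim} Kim, I. (2018). Multinomial goodness-of-fit based on $U$-statistics: High-dimensional asymptotic and minimax optimality. arXiv:1812.08924.
\bibitem[Kipnis(2023)]{kipnis} Kipnis, A. (2023). The minimax risk in testing uniformity over large alphabets under missing-ball alternatives. arXiv:2305.18111.
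\bibitem[Lehmann(1951)]{lehmann51} Lehmann, E. L. (1951). Consistency and unbiasedness of certain nonparametric tests. \emph{Ann. Math. Statist.}, 22:165--179.
\bibitem[McCormack(2025)]{mccormack} McCormack, A. (2025). On the existence of unbiased hypothesis tests: An algebraic approach. arXiv:2506.08259.
\bibitem[Mossel et al.(2010)]{moo} Mossel, E., O'Donnell, R. and Oleszkiewicz, K. (2010). Noise stability of functions with low influences: Invariance and optimality. \emph{Ann. of Math.}, 171:295--341.
\bibitem[Sealfon and Ullman(2019)]{sealfon} Sealfon, A. and Ullman, J. (2019). Efficiently estimating Erd\H{o}s--R\'enyi graphs with node differential privacy. arXiv:1905.10477.
\bibitem[Zelterman(1987)]{zelterman} Zelterman, D. (1987). Goodness-of-fit tests for large sparse multinomial distributions. \emph{J. Amer. Statist. Assoc.}, 82:624--629.
\end{thebibliography}

\appendix
\section{Proofs}\label{Sec: proofs}

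\subsection{Preliminaries}
Throughout, $Z\sim\mathcal N(0,1)$ and $\Delta=\pi-\pi_0$. The symbol $\circ$ denotes the entrywise product, and $\preceq$ is the positive semidefinite order. We use the following special case of Proposition 3.2 of \citet{dejong}.

\begin{lemma}[de Jong]\label{Lemma: dejong}
Suppose that $g=g^\pi$, $\|g\|_{n,\pi}\to1$ and $\kappa_n(g,\pi)\to0$. Let $c_{ij}$, $1\le i<j\le2n$, be uniformly bounded weights with $\binom n2^{-1}\sum c_{ij}^2\to\sigma^2$. For independent observations from $\pi$, we have $\sum c_{ij}g(X_i,X_j)\convD\mathcal N(0,\sigma^2)$.
\end{lemma}

We also use a rescaling. Suppose that a statistic $\phi'$ satisfies
\begin{align}\label{Eq: rescale}
\mE_0[\phi']=0\le\mE_\pi[\phi']\ \text{ for all }\pi\in\Omega,\qquad -\alpha-\delta\le\phi'\le1-\alpha+\delta.
\end{align}
Then $\alpha+\phi'/\{1+\delta/\min(\alpha,1-\alpha)\}$ is an exactly unbiased test, and it differs from $\alpha+\phi'$ by $O(\delta)$ uniformly. Our constructions work for all large $n$. For the remaining $n$ we use the constant test $\alpha$.

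\subsection{Proof of Lemma~\ref{Lemma: trace}}
For a vector $\Delta$ whose entries sum to zero,
\begin{align*}
\mE_{\pi_0+t\Delta}[\phi]=\alpha+nt\,\Delta^\top\phi_2\pi_0+\tbinom n2t^2\Delta^\top\phi_2\Delta+O(t^3).
\end{align*}
The point $\pi_0$ is an interior minimum. Hence $\phi_2\pi_0$ is a constant vector and $\Delta^\top\phi_2\Delta\geq0$. The constant is zero because $\pi_0^\top\phi_2\pi_0=0$. Every vector has the form $\Delta+c\pi_0$, so $\phi_2\succeq0$. The diagonal bound follows from $\phi\le1$.

Write $\tilde g=D^{1/2}gD^{1/2}$ with $D=\mathrm{diag}(\pi_0)$. Then $\mE_0[\phi T]=\binom n2\tr(\tilde\phi_2\tilde h)$. Both matrices are positive semidefinite, $\tr\tilde\phi_2\le1-\alpha$, and $\lambda_{\max}(\tilde h)=\{\binom n2r\}^{-1/2}$. This gives (\ref{Eq: trace}).

\subsection{Proof of Theorem~\ref{Thm: one}: Necessity}
Let $\phi=\phi_n$ be exactly unbiased and equivalent to $I(T>z_\alpha)$. By Jensen's inequality we may take $\phi$ symmetric. Let $a_{n,j}$ be the squared $L^2$ norm of its Hoeffding component of order $j$ under the null. By Lemma~\ref{Lemma: trace}, $a_{n,2}=\|\phi_2\|_n^2$.

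Fix $\rho\in(0,1)$. Form a sample $X'$ by keeping each observation independently with probability $\rho$ and redrawing it from $\pi_0$ otherwise. Apply Lemma~\ref{Lemma: dejong} to linear combinations of $T(X)$ and $T(X')$, conditionally on the set of retained indices. It shows that this pair converges to a standard normal pair $(Z,Z')$ with correlation $\rho^2$. Therefore
\begin{align*}
\sum_ja_{n,j}\rho^j=\mE_0[\phi(X)\phi(X')]\to\mP(Z>z_\alpha,Z'>z_\alpha)=\alpha^2+\varphi(z_\alpha)^2\rho^2+O(\rho^4).
\end{align*}
The coefficients $a_{n,j}$ lie in $[0,1]$, so convergence for all $\rho\in(0,1)$ implies convergence of each coefficient. Thus $\|\phi_2\|_n\to\varphi(z_\alpha)$.

The inner product of $\phi_2$ and $h$ associated with $\|\cdot\|_n$ is $\mE_0[\phi T]$, which also tends to $\varphi(z_\alpha)$. Hence $\|\phi_2-\varphi(z_\alpha)h\|_n\to0$, and $g=\phi_2/\varphi(z_\alpha)$ proves (i). Since $(1-\alpha)/\varphi(z_\alpha)\to0$ as $\alpha\to1$, equivalence at every level implies (C.2) by a diagonal argument.

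\subsection{Proof of Theorem~\ref{Thm: one}: Sufficiency}
Fix a distribution function $F$ with $\mE F(Z)=\alpha$ and $F'(t)=\int e^{\ii st}\nu(ds)$, where $\nu$ is a complex measure with a bounded, compactly supported density. Shifted and rescaled Fej\'er kernels give such $F$, and they make $\sup_\theta\mE|F(Z+\theta)-I(Z+\theta>z_\alpha)|$ arbitrarily small. Constants $C$ may depend on $F$, and $n$ is large.

\vskip .5em
\noindent\textbf{Step 1: A kernel that dominates its own square.}
Replacing $g$ in (C.2) by $g^{\pi_0}$, we may assume $g\pi_0=0$. Put $\epsilon^2=\max_xg(x,x)\to0$ and
\begin{align*}
G=\sum_{j\geq0}\frac{(g/\epsilon)^{\circ j}}{(j+1)^2},\qquad k=4\epsilon\,G^{\pi_0}.
\end{align*}
The weights are a classical choice for making a sequence space an algebra under convolution. They satisfy $\sum_{i+j=m}(i+1)^{-2}(j+1)^{-2}\le7(m+1)^{-2}$. By the Schur product theorem, $G\circ G\preceq7G$, and so
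\begin{align}\label{Eq: schur}
0\preceq P\preceq aG,\quad0\preceq Q\preceq bG\quad\Longrightarrow\quad0\preceq P\circ Q\preceq7ab\,G.
\end{align}
We have $k\succeq g$ and $|4\epsilon G-4\epsilon-g|\le C\epsilon|g|$ entrywise. Centering is an orthogonal projection, so $\|k-h\|_n\to0$.

For $v,f\in\mathbb C^d$, let $\|v\|_*^2=v^*Gv$, and let $\|f\|$ be the least $c\in[0,\infty]$ with $ff^*\preceq c^2G$. Equivalently, $\|f\|$ is the least $c$ with $|v^\top f|\le c\|v\|_*$ for all $v$. Then
\begin{align*}
\|\mathbf 1\|\le1,\qquad\|f\|_\infty\le2\|f\|,\qquad\|f\circ f'\|\le3\|f\|\|f'\|.
\end{align*}
Since $v^*kv=4\epsilon\|v-(v^\top\mathbf 1)\pi_0\|_*^2\le C\epsilon\|v\|_*^2$, (\ref{Eq: schur}) gives
\begin{align}\label{Eq: powers}
0\preceq k^{\circ j}\preceq(C\epsilon)^jG\quad(j\geq1),\qquad |k|\le C\epsilon.
\end{align}
Define $S=\sum_{i<j}k(X_i,X_j)$ and $\vartheta=\vartheta(\pi)=\mE_\pi[S]=4\epsilon\binom n2\|\Delta\|_*^2$.

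\vskip .5em
\noindent\textbf{Step 2: The law of $S$ under an arbitrary $\pi$.}
Write $k(x,y)=\Psi(x)^\top\Psi(y)$ and $\Lambda_\pi=\mE_\pi[\Psi\Psi^\top]$. The operator and Frobenius norms of $\Lambda_\pi$ are those of the integral operator $k$ on $L^2(\pi)$. Since $\|k-h\|_n\to0$ and $r\to\infty$,
\begin{align*}
\tbinom n2\|\Lambda_{\pi_0}\|_F^2\to1,\qquad\gamma:=n\|\Lambda_{\pi_0}\|_\op+\sqrt\epsilon\to0.
\end{align*}
By (\ref{Eq: powers}),
\begin{align}\label{Eq: cov}
\|\Lambda_\pi-\Lambda_{\pi_0}\|_F^2=\Delta^\top k^{\circ2}\Delta\le C\epsilon\vartheta/n^2.
\end{align}
With $\mu=\mE_\pi[\Psi]$, we have $\binom n2\|\mu\|_2^2=\vartheta$ and
\begin{align*}
S-\vartheta=(n-1)\sum_i\mu^\top\{\Psi(X_i)-\mu\}+\sum_{i<j}k^\pi(X_i,X_j).
\end{align*}
The two terms have variances at most $C\vartheta(\gamma+\sqrt{\epsilon\vartheta})$ and $C(1+\epsilon\vartheta)$. Thus $S/\vartheta\to1$ in probability if $\vartheta\to\infty$.

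If $\vartheta$ is bounded, the first term vanishes in probability and $\|k^\pi\|_{n,\pi}^2=\binom n2\|\Lambda_\pi-\mu\mu^\top\|_F^2\to1$. Also $|k^\pi|\le C\epsilon$ and $\mE_\pi[k^\pi(x,X_1)^2]\le C\epsilon\|\Lambda_\pi\|_\op$. The three terms of $\kappa_n(k^\pi,\pi)$ are therefore $O(\epsilon^2)$, $O(\epsilon\gamma)$ and $O(\gamma^2)$. Lemma~\ref{Lemma: dejong} gives $S-\vartheta\convD Z$. These statements hold along any sequence of alternatives, so
\begin{align}\label{Eq: uniform}
\sup_{\pi\in\Omega}\big|\mE_\pi F(S)-\mE F(Z+\vartheta(\pi))\big|\to0.
\end{align}

\vskip .5em
\noindent\textbf{Step 3: The effect of one observation.}
Let $\vartheta\le1$, $l\le n$ and $s\in\operatorname{supp}\nu$. Put $\xi(x)=\exp\{\ii s\sum_{i\le l}k(x,X_i)\}-1$. We claim that
\begin{align}\label{Eq: key}
\mE_\pi[\xi\xi^*]\preceq Cs^2\epsilon(\vartheta+\gamma)\,G.
\end{align}
Let $b$ and $V$ be the mean vector and covariance matrix under $\pi$ of
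\begin{align*}
e^{\ii sk(\cdot,X_1)}-\mathbf 1=\sum_{j\geq1}\frac{(\ii s)^j}{j!}k^{\circ j}e_{X_1}.
\end{align*}
If $0\preceq P\preceq cG$, the Cauchy--Schwarz inequality gives $\|Pv\|^2\le c\,v^*Pv$. Hence $\|k^{\circ j}\Delta\|\le(C\epsilon)^j\|\Delta\|_*$. Moreover $k\pi_0=0$, and for $j\geq2$ we have $\pi_0^\top k^{\circ j}\pi_0\le C(C\epsilon)^{j-2}/n^2$, so $\|k^{\circ j}\pi_0\|\le C(C\epsilon)^{j-1}/n$. Summing over $j$ yields
\begin{align*}
n\|b\|\le C|s|(\epsilon+\sqrt{\epsilon\vartheta}).
\end{align*}
Next, $\mE_\pi|(Pv)(X_1)|^2$ is at most $v^*Pv$ times the operator norm of $P$ on $L^2(\pi)$. By (\ref{Eq: cov}), this norm is at most $C\gamma/n$ for $P=k$. For $P=k^{\circ j}$ it is at most $(C\epsilon)^{j-1}\|\Lambda_\pi\|_F\le C(C\epsilon)^{j-1}/n$. Minkowski's inequality and (\ref{Eq: powers}) give $V\preceq\tau G$ with $n\tau\le Cs^2\epsilon\gamma$.

By independence, $\mE_\pi[\xi]=(\mathbf 1+b)^{\circ l}-\mathbf 1$, whose norm is at most $(1+3\|b\|)^n-1\le Cn\|b\|$. With $B=(\mathbf 1+b)(\mathbf 1+b)^*$, it follows that $B^{\circ j}\preceq4G$ for $0\le j\le n$. The covariance matrix of $\xi$ is
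\begin{align*}
(B+V)^{\circ l}-B^{\circ l}=\sum_{j=1}^l\binom ljV^{\circ j}\circ B^{\circ(l-j)}\preceq4\{(1+7\tau)^n-1\}G\preceq Cn\tau G.
\end{align*}
Adding the contribution of the mean proves (\ref{Eq: key}).

\vskip .5em
\noindent\textbf{Step 4: The power near the null.}
Let $\vartheta\le1$, $\pi_t=\pi_0+t\Delta$ and $\beta(t)=\mE_{\pi_t}F(S)$ for $t\in[0,1]$. Write $S_l$ for the sum defining $S$, restricted to the first $l$ observations. We use the identity $F(y)-F(0)=\int(e^{\ii sy}-1)(\ii s)^{-1}\nu(ds)$.

Taking $l=n-1$, we get $\beta'(0)=n\Delta^\top f$ for the real vector $f=\int\mE_0[e^{\ii sS_{l}}\xi](\ii s)^{-1}\nu(ds)$. By (\ref{Eq: key}), $\|f\|\le C\sqrt{\epsilon\gamma}$. We subtract a constant so that $\pi_0^\top f=0$, which preserves both facts.

Now take $l=n-2$ and $v=\Delta\circ\xi$. Then
\begin{align*}
\frac{d^2}{dt^2}\mE_{\pi_t}e^{\ii sS}=n(n-1)\,\mE_{\pi_t}\Big[e^{\ii sS_{l}}\Big\{(\Delta^\top\xi)^2+\sum_{j\geq1}\frac{(\ii s)^j}{j!}(\Delta+v)^\top k^{\circ j}(\Delta+v)\Big\}\Big].
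\end{align*}
By (\ref{Eq: key}) and (\ref{Eq: schur}), both $\mE|\Delta^\top\xi|^2$ and $\mE\|v\|_*^2=\Delta^\top(G\circ\mE[\xi\xi^*])\Delta$ are at most $Cs^2\epsilon(\vartheta+\gamma)\|\Delta\|_*^2$. Using (\ref{Eq: powers}) and $\sqrt\epsilon\le\gamma$, the expression in braces differs from $\ii s\Delta^\top k\Delta$ by at most $C|s|\epsilon(\vartheta+\gamma)\|\Delta\|_*^2$ in $L^1$. Consequently,
\begin{align*}
\beta''(t)=2\vartheta\big\{\mE_{\pi_t}F'(S_{n-2})+O(\vartheta+\gamma)\big\}.
\end{align*}
Step 2 applies equally to $S_{n-2}$, and $\min_{0\le y\le1}\mE F'(Z+y)>0$. Hence there are $c,\vartheta_0>0$, independent of $n$, such that
\begin{align}\label{Eq: local}
\mE_\pi F(S)\geq\mE_0F(S)+n\Delta^\top f+c\vartheta\qquad\text{whenever }\vartheta\le\vartheta_0.
\end{align}

\vskip .5em
\noindent\textbf{Step 5: Removing the linear term.}
Let $f_1=f/\sqrt\gamma$, so that $\|f_1\|\le C\sqrt\epsilon$. Centering the inequality $f_1f_1^\top\preceq C\epsilon G$ gives $f_1f_1^\top\preceq Ck$. Thus $n\mE_0[f_1(X_1)^2]\le C\gamma$.

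Put $w=\sqrt{1-f_1^2}+\ii f_1$, entrywise. Then $|w|=1$, and $\|w-\mathbf 1\|\le C\sqrt\epsilon$ by the power series of the square root. The number $w_0=\pi_0^\top w$ is real and $w_0^n\to1$. Define
\begin{align*}
\psi=\sqrt\gamma\,w_0^{1-n}\operatorname{Im}\prod_{i=1}^nw(X_i),\qquad\text{so that }|\psi|\le2\sqrt\gamma.
\end{align*}
Taylor's formula for $z^n$ on the unit disc gives
\begin{align*}
\mE_\pi[\psi]=n\Delta^\top f+O(\sqrt\gamma\,n^2|\Delta^\top w|^2)=n\Delta^\top f+O(\sqrt\gamma\,\vartheta).
\end{align*}

Set $\phi'=F(S)-\mE_0F(S)-\psi$, which has null mean zero. If $\vartheta\le\vartheta_0$, then $\mE_\pi[\phi']\geq0$ by (\ref{Eq: local}). If $\vartheta>\vartheta_0$, the same follows from (\ref{Eq: uniform}), since $\mE F(Z+\vartheta_0)>\alpha$. Thus (\ref{Eq: rescale}) holds with $\delta\to0$, and we obtain exactly unbiased tests uniformly within $o(1)$ of $F(S)$.

Finally, $\mE_0(S-T)^2=\|k-h\|_n^2\to0$. Letting $F$ approach $I(\cdot>z_\alpha)$ slowly gives exactly unbiased tests equivalent to $I(T>z_\alpha)$. By (\ref{Eq: uniform}), their power is $\beta_1(\vartheta(\pi))+o(1)$ uniformly on $\Omega$. In case (ii) we take $g=h$, so that $k\succeq h$ and $\vartheta(\pi)\geq\theta(\pi)$.

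\subsection{Proof of Theorem~\ref{Thm: two}}
We begin with two lemmas. The first writes a smoothed two-sided test as an average of products.

\begin{lemma}\label{Lemma: square}
For every $\delta>0$ there are bounded Lipschitz functions $F:\mathbb R\to[0,1]$ and $R:\mathbb R\to\mathbb C$ such that $\mE F(Z)=\alpha$, $F(\pm\infty)=1$, $\mE R(Z/\sqrt2)=0$,
\begin{align*}
\sup_\theta\mE\big|F(Z+\theta)-I(|Z+\theta|>z_{\alpha/2})\big|\le\delta,
\end{align*}
and, for independent $L\sim\mathcal N(0,1/4)$ and $Q\sim\mathcal N(0,1/8)$,
\begin{align}\label{Eq: square}
\mE\big[R(w+Q+L)\overline{R(w+Q-L)}\big]=F(\sqrt8\,w)-\alpha\qquad\text{for all }w\in\mathbb R.
\end{align}
\end{lemma}

\begin{proof}
Let $Y$ have density proportional to $\int_{|t|}^\infty s^{-3}\sin^4s\,ds$. This density is symmetric and unimodal. Its Fourier transform has compact support, because its derivative is a multiple of $t^{-3}\sin^4t$. Put $F(t)=\mP(|t+\sigma Y|>z)$, with $z$ chosen so that $\mE F(Z)=\alpha$. For small $\sigma$ the stated approximation holds.

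Since $Z+\sigma Y$ is symmetric and unimodal, the function $m\mapsto\mE F(Z+\sqrt8\,m)-\alpha$ is nonnegative. It is also bounded and extends to an entire function of exponential type. Akhiezer's extension of the Fej\'er--Riesz theorem \citep[Section 7.5]{boas} states that such a function equals $|R_0(m)|^2$ on the real line, with $R_0$ entire of exponential type. Being bounded on $\mathbb R$, $R_0$ has compact spectrum. Convolve $R_0$ with a Schwartz function whose Fourier transform equals $e^{s^2/4}$ near this spectrum. The result $R$ is bounded and Lipschitz, and $\mE R(m+Z/\sqrt2)=R_0(m)$. Note that $R_0(0)=0$.

If $w\sim\mathcal N(m,1/8)$ is independent of $(L,Q)$, then $w+Q+L$ and $w+Q-L$ are independent $\mathcal N(m,1/2)$ variables. Both sides of (\ref{Eq: square}) therefore have expectation $|R_0(m)|^2$, for every $m$. Gaussian convolution is injective on bounded continuous functions, which proves (\ref{Eq: square}).
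\end{proof}

Fix such $F$ and $R$, a number $\eta\in(0,1/4)$ and a large integer $K$. Constants $C$ below depend only on $F$, $R$ and $\alpha$. Let $\mathcal M_K$ be the set of symmetric matrices $M$, of any order $|M|\geq0$, with zero diagonal and entries bounded in absolute value by $K^{-1}\log K$. Write $t_i=\sum_jM_{ij}$, and let $[t]$ be $t$ clipped to the interval $[-K^{-1/8},K^{-1/8}]$. Define
\begin{align*}
W(M)=\sum_i\big([t_i]-t_i/2\big),\qquad v(M)=\Big(\tr M^2-1,\ K^{1/4}\tr M^4,\ \sum_i[t_i]^2-1\Big).
\end{align*}
If no row sum is clipped, then $W(M)=\sum_{i<j}M_{ij}$. With $\chi(y)=(1-\|y\|_\infty/\eta)_+$, set
\begin{align*}
u(M)=\chi\Big(\frac{|M|}K-1\Big)\Big(\chi(v(M))R(W(M)),\ \sqrt{(1-\alpha)\{1-\chi(v(M))^2\}}\Big)\in\mathbb C^2.
\end{align*}
Give the indices independent fair signs $\varepsilon_i$, and let $M_+$ and $M_-$ be the two resulting principal submatrices. Put
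\begin{align*}
\Gamma(M)=\mE_\varepsilon\langle u(M_+),u(M_-)\rangle,
\end{align*}
which is real by symmetry. The second lemma evaluates $\Gamma$ for every matrix in $\mathcal M_K$.

\begin{lemma}\label{Lemma: range}
For $M\in\mathcal M_K$, let $c_i=[t_i/2]$, $a=\sum_ic_i^2$, $b=\tr M^2$, $w=\frac12\sum_i(c_i-t_i/4)$ and
\begin{align*}
\bar v=\Big(\frac b4-1,\ \frac{K^{1/4}\tr M^4}{16},\ \frac a2+\frac b8-1\Big),\qquad p=\chi\Big(\frac{|M|}{2K}-1\Big)^2,\qquad q=\chi(\bar v)^2.
\end{align*}
Then
\begin{align*}
\limsup_{K\to\infty}\sup_{M\in\mathcal M_K}\Big|\Gamma(M)-p\big\{qF(\sqrt8\,w)+1-q-\alpha\big\}\Big|\le C\eta.
\end{align*}
\end{lemma}

\begin{proof}
Both terms vanish if $|M|>3K$. Take any sequence of matrices with $|M|\le3K$ and $K\to\infty$. Passing to a subsequence, assume that $a$, $b$ and $K^{1/4}\tr M^4$ converge in $[0,\infty]$. Probabilities refer to the signs. Statements about $M_+$ transfer to $M_-$ on replacing $\varepsilon$ by $-\varepsilon$.

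Changing one sign changes $\tr M_+^2$ and $\tr M_+^4$ by $O(K^{-1}\log^4K)$. The terms of $\tr M^4$ with a repeated index have total absolute value of the same order. By the Efron--Stein inequality, the first two coordinates of $v(M_+)-\bar v$ are $o_P(1)$. Also $|M_+|/K=|M|/(2K)+o_P(1)$.

Put $\zeta_i=(1+\varepsilon_i)/2$ and $y=M\varepsilon/2$, so that $\mE\|y\|_2^2=b/4$. The row sums of $M_+$ are $t_i/2+y_i$. If $b$ is bounded and $a\to\infty$, then
\begin{align*}
\Big(\sum_i\zeta_i[t_i/2+y_i]^2\Big)^{1/2}\geq\Big(\sum_i\zeta_ic_i^2\Big)^{1/2}-\|y\|_2\to\infty
\end{align*}
in probability, because $\sum_i\zeta_ic_i^2$ has mean $a/2$ and variance at most $a$. Thus, if any of the three limits is infinite, then $q=0$ eventually and $\chi(v(M_\pm))=0$ with probability tending to one. The claim follows in that case.

Assume now that all three limits are finite. Then $\|M\|_\op^4\le\tr M^4\to0$. By Hoeffding's inequality, $\max_i|y_i|\le K^{-1/2}\log^2K$ with probability tending to one. On this event, $[t_i/2+y_i]=c_i+y_i$ unless $|c_i|>K^{-1/8}/2$. There are at most $4aK^{1/4}$ such exceptional indices, and at each of them the error is at most $|y_i|$. Hence
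\begin{align}\label{Eq: clip}
\sum_i\big|[t_i/2+y_i]-c_i-y_i\big|=o_P(1).
\end{align}

The sum $\sum_i\zeta_i(c_i+y_i)^2$ has mean $a/2+b/8$, since $y_i$ is independent of $\varepsilon_i$. Changing $\varepsilon_j$ changes it by at most
\begin{align*}
(c_j+y_j)^2+2\Big|\sum_iM_{ij}\zeta_i(c_i+y_i)\Big|+\sum_iM_{ij}^2.
\end{align*}
By the Efron--Stein inequality its variance is $O\{aK^{-1/4}+(a+b)\|M\|_\op^2+K^{-1}\log^4K\}=o(1)$. Together with (\ref{Eq: clip}), this shows that $v(M_\pm)=\bar v+o_P(1)$.

Next, (\ref{Eq: clip}) gives $W(M_+)=\sum_i\zeta_i(c_i-t_i/4+y_i/2)+o_P(1)$. Since $\sum_iy_i=\frac12\sum_i\varepsilon_it_i$, the terms $\varepsilon_it_i$ cancel, and
\begin{align*}
W(M_\pm)=w+Q_K\pm L_K+o_P(1),\qquad L_K=\tfrac12\,c^\top\varepsilon,\quad Q_K=\tfrac18\,\varepsilon^\top M\varepsilon.
\end{align*}
We have $\max_i(c_i^2+\sum_jM_{ij}^2)\to0$. By the invariance principle \citep[Theorem 2.1]{moo}, the limit law of a multilinear polynomial of bounded degree, bounded variance and vanishing influences is unchanged when the signs are replaced by standard normal variables. After this replacement, diagonalize $M$. Since $\tr M=0$ and $\|M\|_\op\to0$, the joint characteristic function shows that $L_K$ and $Q_K$ converge to independent centered normal variables, with variances $\lim a/4$ and $\lim b/32$.

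If $q>0$, then $|b-4|\le4\eta$ and $|a-1|\le3\eta$. Because $R$ is bounded and Lipschitz, (\ref{Eq: square}) now gives, uniformly in $w$,
\begin{align*}
q\,\big|\mE[R(W(M_+))\overline{R(W(M_-))}]-F(\sqrt8\,w)+\alpha\big|\le C\eta+o(1).
\end{align*}
The second coordinate of $u$ contributes $p(1-q)(1-\alpha)+o(1)$ to $\Gamma(M)$. This proves the lemma.
\end{proof}

\noindent\textbf{Step 1: Construction and exact unbiasedness.}
Form $N_0=\lceil2(1+\eta)K\rceil$ disjoint batches $I_1,\ldots,I_{N_0}\subset\{1,\ldots,n\}$ of size $m=\lfloor n/N_0\rfloor$. For $i\neq j$ put
\begin{align*}
H_{ij}=\frac1m\binom n2^{1/2}\sum_{l\in I_i}\sum_{l'\in I_j}h(X_l,X_{l'}).
\end{align*}
Clip $H_{ij}$ to $[-\log K,\log K]$ and divide by $K$. This gives a matrix in $\mathcal M_K$, whose leading block of order $N$ we denote by $M^{(N)}$.

Let $N_1\sim\mathrm{Pois}(K)$ and $N_2\sim\mathrm{Pois}(2K)$ be independent of the data. Define
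\begin{align*}
u_0=\frac{\mE_0[u(M^{(N_1)})]}{\mP(N_1\le(1+\eta)K)},\qquad\tilde u(M)=u(M)-u_0\,I\big(|M|\le(1+\eta)K\big),
\end{align*}
and define $\tilde\Gamma$ from $\tilde u$ as $\Gamma$ was defined from $u$. The functions $u$, $\tilde u$, $\Gamma$ and $\tilde\Gamma$ vanish on matrices of order greater than $N_0$, so no further batches are needed. Our statistic is
\begin{align*}
\phi'=\sum_{N=0}^{N_0}\mP(N_2=N)\,\tilde\Gamma(M^{(N)}).
\end{align*}
Fair signs split a $\mathrm{Pois}(2K)$ number of independent batches into two independent samples of $\mathrm{Pois}(K)$ batches. Hence, for every $\pi\in\Omega$,
\begin{align}\label{Eq: exact}
\mE_\pi[\phi']=\big\|\mE_\pi[\tilde u(M^{(N_1)})]\big\|_2^2\geq0,\qquad\mE_0[\phi']=0.
\end{align}
The approximating expression in Lemma~\ref{Lemma: range} lies in $[-\alpha,1-\alpha]$, and $|\tilde\Gamma-\Gamma|\le C\|u_0\|_2$. Thus (\ref{Eq: rescale}) holds with $\delta=C\eta+C\|u_0\|_2+o_K(1)$, where $o_K(1)\to0$ as $K\to\infty$, uniformly in $n$.

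\vskip .5em
\noindent\textbf{Step 2: The Gaussian limit.}
Fix $K$ and let $n\to\infty$. Under the null, or under (R.1) with $\theta(\pi)\to\theta$, the linear Hoeffding component of each $H_{ij}$ vanishes in probability. By Lemma~\ref{Lemma: dejong} and the Cram\'er--Wold device, the $H_{ij}$ with $i<j$ converge jointly to independent $\mathcal N(\sqrt2\,\theta/N_0,1)$ variables. Under (R.2) they tend to $+\infty$ in probability, because $\Var_\pi(H_{ij})\le\Var_\pi(T)$. We count this as the case $\theta=\infty$.

The functions $u$ and $\Gamma$ are bounded and continuous in the clipped entries. It therefore suffices to study this Gaussian array as $K\to\infty$, along arbitrary sequences $\theta=\theta_K\in[0,\infty]$. We restrict to the event $N_1,N_2\le N_0$, whose probability tends to one. Put
\begin{align*}
T_K=\frac1{\sqrt2\,K}\sum_{i<j\le N_2}H_{ij}.
\end{align*}
If $\theta\le K^{3/4}$, then with probability tending to one neither the entries nor the row sums are clipped. In that case $\sqrt8\,w=T_K$ for the matrix $M^{(N_2)}$. In all cases $p\to1$ in probability for this matrix.

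Suppose first that $\theta$ is bounded. For $M=M^{(N_j)}$, $j=1,2$, moment calculations give $\tr M^2\to j^2$ and $\sum_it_i^2\to j^2$ in probability, and $\tr M^4=O_P(1/K)$. For $j=1$ and $\theta=0$, we get $v(M)\to0$ and $W(M)\convD Z/\sqrt2$. Since $\mE R(Z/\sqrt2)=0$, it follows that $\lim_K\lim_nu_0=0$. For $j=2$, we get $q\to1$ and $T_K-\theta/(1+\eta)\convD Z$. Lemma~\ref{Lemma: range} then yields
\begin{align}\label{Eq: typical}
\mE\big|\alpha+\Gamma(M^{(N_2)})-F(T_K)\big|\le C\eta+o_K(1).
\end{align}

If $\theta\to\infty$ and $\theta\le K^{3/4}$, then $F(\sqrt8\,w)\to1$ in probability. If $\theta\geq K^{3/4}$, monotonicity in $\theta$ shows that all row sums of $M^{(N_2)}$ exceed $K^{-1/4}$ with probability tending to one. Then $a\to\infty$ and $q\to0$. In both cases Lemma~\ref{Lemma: range} gives $\mE|\alpha+\Gamma(M^{(N_2)})-1|\le C\eta+o_K(1)$.

\vskip .5em
\noindent\textbf{Step 3: Conclusion.}
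For regular classes, Step 2 shows that
\begin{align*}
\limsup_{K\to\infty}\limsup_{n\to\infty}\sup_{\pi\in\mathcal P_n}\Big|\alpha+\mE_\pi[\phi']-\mE F\Big(Z+\frac{\theta(\pi)}{1+\eta}\Big)\Big|\le C\eta.
\end{align*}
For the original data under the null, given $N_2\le N_0$, the variance of $T_K$ is $\binom{N_2}2/(2K^2)$. Its covariance with $T$ tends to $\binom{N_2}2/(KN_0)$ as $n\to\infty$. As $K\to\infty$, these quantities tend in probability to $1$ and $1/(1+\eta)$. Since $F$ is Lipschitz, (\ref{Eq: typical}) gives
\begin{align*}
\limsup_{K\to\infty}\limsup_{n\to\infty}\mE_0|\alpha+\phi'-F(T)|\le C\sqrt\eta.
\end{align*}

By (\ref{Eq: exact}), rescaling $\phi'$ produces an exactly unbiased test. To reach a prescribed accuracy in both assertions of the theorem, choose $F$ and $R$ first, then $\eta$ small, then $K$ large, and then $n$ large. A diagonal argument completes the proof.

\subsection{Proof of Theorem~\ref{Thm: envelope}}\label{Sec: proof envelope}
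By (\ref{Eq: LAN}), $L_n$ converges in law to a variable with mean one, so it is uniformly integrable. Equivalent tests therefore have the same limiting average power. The lower bounds in (i) and (ii) follow from Theorems~\ref{Thm: one} and \ref{Thm: two}.

For the upper bounds, take exactly unbiased tests $\phi_n$. Along a subsequence, $(\phi_n,T)\convD(Y,Z)$ under the null. Put $\psi(z)=\mE[Y\mid Z=z]$. Then $\mE\psi(Z)=\alpha$, $\mE_0[\phi_nT]\to\mE[Z\psi(Z)]$, and the average power tends to $\mE[\psi(Z)e^{\theta Z-\theta^2/2}]$. The Neyman--Pearson lemma bounds this by $\beta_1(\theta)$, which proves (i).

In the other cases, Lemma~\ref{Lemma: trace} gives $\mE[Z\psi(Z)]\le\lambda$, where $\lambda=0$ in (ii) and $\lambda=(1-\alpha)/\sqrt{2c}<\varphi(z_\alpha)$ in (iii). Move $z_-$ from $-z_{\alpha/2}$ to $-\infty$ while keeping $\Phi(z_+)-\Phi(z_-)=1-\alpha$. Then $\varphi(z_+)-\varphi(z_-)$ increases continuously from $0$ to $\varphi(z_\alpha)$. Choose the pair at which it equals $\lambda$, and put $\psi^*(z)=I(z\notin[z_-,z_+])$. This test has $\mE\psi^*(Z)=\alpha$ and $\mE[Z\psi^*(Z)]=\lambda$.

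Let $\ell$ be the affine function that agrees with $e^{\theta z}$ at $z_-$ and $z_+$. Its slope is positive, and convexity gives $(\psi^*(z)-\psi(z))(e^{\theta z}-\ell(z))\geq0$. Hence
\begin{align*}
\mE[(\psi^*-\psi)(Z)\,e^{\theta Z}]\geq\mE[(\psi^*-\psi)(Z)\,\ell(Z)]\geq0.
\end{align*}
This proves the upper bounds in (ii) and (iii). The strict inequality in (iii) follows from uniqueness in the Neyman--Pearson lemma.

\subsection{Proof of Theorem~\ref{Thm: minimax}}
Let $\pi$ be a product distribution with mean $\mu$ and covariance $D=\mathrm{diag}(1-\mu_l^2)$. Then
\begin{align*}
\|h^\pi\|_{n,\pi}^2=\tr(D^2)/r\le1,\qquad n^3\Var_\pi\{(h\pi)(X_1)\}\le Cn\|\mu\|_2^2/r\le C\theta(\pi)/\sqrt r.
\end{align*}
The inner product $(X_1-\mu)^\top(X_2-\mu)$ is a sum of $r$ independent, bounded, centered variables. Its fourth moment is $O(r^2)$, so the first two terms of $\kappa_n(h^\pi,\pi)$ are $O(1/n)$. The third is $O(\tr(D^4)/r^2)=O(1/r)$. If $\theta(\pi)$ is bounded, then $\tr(D^2)/r\to1$. Thus (C.1) holds and the classes $\mathcal P_n(\theta)$ are regular.

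The lower bound for $B_n(\theta)$ follows by rejecting when $T$ exceeds its upper $\alpha$ null quantile. The lower bounds for $B_n^u(\theta)$ follow from Theorem~\ref{Thm: one}(ii) if $r/n^2\to0$, and from Theorem~\ref{Thm: two} if $r/n^2\to\infty$.

For the upper bounds, let $E_{j,l}$ be the $j$th elementary symmetric polynomial in the $l$th coordinates of $X_1,\ldots,X_n$. Consider a likelihood ratio of the form
\begin{align}\label{Eq: product}
L_n=\prod_{l=1}^r\Big(1+\sum_{1\le j\le n/2}a_jE_{2j,l}\Big),\qquad a_1\sqrt{r\tbinom n2}\to t,\qquad\sum_{j\geq2}a_j^2\binom n{2j}=O(r^{-2}).
\end{align}
Under the null, the variables $\binom n2^{-1/2}E_{2,l}$ are independent, with mean zero, variance one and bounded fourth moment. Their sum is $\sqrt r\,T$. The remaining part of each factor is centered and has variance $O(r^{-2})$. Writing the factors as $1+y_l$, we get $\sum_ly_l=tT+o_P(1)$, $\sum_ly_l^2=t^2+o_P(1)$ and $\max_l|y_l|=o_P(1)$. Therefore
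\begin{align}\label{Eq: LANt}
\log L_n=tT-t^2/2+o_P(1).
\end{align}

Now use the usual random-sign prior \citep{ingster}: the $\mu_l=\pm\epsilon$ have independent fair signs, with $\epsilon^2=\theta\{r\binom n2\}^{-1/2}$. It is supported on $\mathcal P_n(\theta)$ and satisfies (\ref{Eq: product}) with $a_j=\epsilon^{2j}$ and $t=\theta$. The Neyman--Pearson lemma and Theorem~\ref{Thm: envelope}(ii) give the matching upper bounds.

\subsection{Proof of Theorem~\ref{Thm: bias}}
Fix $t<0$, and let $N$ be an even integer with $N\sim\{r\binom n2\}^{1/2}/|t|$. Then $N/n^2\to\infty$. Draw an $N\times r$ table whose columns are independent and uniform among sign vectors with sum zero. Let $\pi$ be the empirical distribution of its rows.

Sampling $n$ rows without replacement changes the law of the data by at most $n^2/N\to0$ in total variation. For sampling without replacement, averaged over the table, the columns of the data are independent. Within a column, a product of an odd number of distinct entries has mean zero. A product of $2j$ distinct entries has mean
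\begin{align*}
a_j=(-1)^j\binom{N/2}j\Big/\binom N{2j}=\frac{(-1)^j(2j-1)!!}{(N-1)(N-3)\cdots(N-2j+1)}.
\end{align*}
Here $a_1=-1/(N-1)$ and $a_j^2\binom n{2j}\le\{n/(N-n)\}^{2j}$, with $n/N=O(r^{-1/2})$. The likelihood ratio thus satisfies (\ref{Eq: product}), and (\ref{Eq: LANt}) holds for this negative $t$. In particular, the average power of $I(T>z_\alpha)$ tends to $\Phi(t-z_\alpha)$. Letting $t\to-\infty$ proves the first assertion.

For the second, pass to a subsequence and define $\psi$ from $\phi_n$ as in Section~\ref{Sec: proof envelope}. The priors just constructed, together with the random-sign priors, show that $\mE[\psi(Z)e^{tZ-t^2/2}]\geq\alpha$ for every real $t$. Equality holds at $t=0$, so $\mE[Z\psi(Z)]=0$. The argument of Section~\ref{Sec: proof envelope} with $\lambda=0$ bounds the limiting average power under the random-sign prior on $\mathcal P_n(\theta)$ by $\beta_2(\theta)$, as required.

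\end{document}
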